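\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\ehull}{e-hull}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\eqdef}{\triangleq}
\newcommand{\stoch}{\mathfrak{s}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
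\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\title{A Combinatorial Characterization of Lumpable\\ Exponential Families, with a Linear-Time Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the lumpable stochastic matrices on a digraph form an exponential family depends on the graph and on the lumping map. Watanabe and Wolfer gave combinatorial conditions that are either necessary or sufficient, and an exact criterion that requires the rank of a matrix. We give a combinatorial condition that is both necessary and sufficient. It can be checked deterministically in time linear in the number $m$ of edges, which improves on the previous bound $\bigO(m^\omega)$, where $\omega$ is the exponent of matrix multiplication. We also determine the exponential hull of every convex family of stochastic matrices. This turns their general dimension criterion into a polynomial-time test for arbitrary linear equality constraints.
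\end{abstract}

\tableofcontents

\section{Introduction}

Exponential families (e-families) are the statistical models that are flat for the exponential connection of information geometry \citep{amari2000}. \citet{nagaoka2005} extended this geometry to irreducible stochastic matrices with a given connection graph. As for distributions, e-families of stochastic matrices satisfy a Pythagorean identity and admit simple asymptotically efficient estimators \citep{hayashi2016}. It is therefore useful to know which of the classical Markov models are exponential.

The answer is positive for reversible chains \citep{wolfer2021}. For context tree models it depends on the shape of the tree \citep{takeuchi2017}. Lumpable chains, which remain Markov after some of their states are merged \citep{kemeny1983}, generally do not form an e-family \citep{wolfer2024}, although they do for certain graphs and lumping maps.

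The closest work to ours is that of \citet{watanabe2024}, who set out to identify these graphs and maps. They proved that the lumpable family is exponential when it has no multi-row merging block, or when it is a lazy cycle, and that it is not exponential when some multi-row merging block is redundant. These combinatorial conditions leave cases undecided. The same authors settle the remaining cases with their main theorem: a linearly constrained family is exponential exactly when it has the dimension of its exponential hull. For the lumpable family on a graph with edge set $\cE$, they obtain that dimension as the rank of a matrix, in time $\bigO(\abs{\cE}^\omega)$. This decides each instance, but does not describe the graphs that pass the test. Their explicit classification covers up to three states.

In this paper we describe these graphs for any number of states, and we replace the rank computation by a few graph searches.

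\subsection*{Major contributions}

\begin{itemize}
\item[$\diamond$] \textbf{A necessary and sufficient combinatorial condition.}
A \emph{skeleton} selects one outgoing block at each lump, in such a way that the selected blocks contain a single cycle. Starting from a state, follow the selected blocks until a state with several possible successors is met. That state is the \emph{destination}, and the number of steps taken is the \emph{delay}. Our main result (Theorem~\ref{thm:main}) states that a lumpable family with a multi-row merging block is exponential if and only if, for some skeleton, all destinations exist and every multi-row block outside the skeleton
\begin{enumerate}
\item is non-merging,
\item changes the delay by a constant, and
\item either preserves destinations or links one fixed pair of destinations.
\end{enumerate}
When the lumped graph remains strongly connected after the removal of any one edge, the condition takes a simpler form (Theorem~\ref{thm:bridgeless}).

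\item[$\diamond$] \textbf{A deterministic linear-time test.}
There may be exponentially many skeletons, but it is enough to examine one, built from a shortest path. The problem is thus decided in time $\bigO(\abs{\cE})$ (Theorem~\ref{thm:linear}). The test does not compute the dimension of the exponential hull. We show that this dimension encodes the rank of an arbitrary system of equations $z_i+z_j=z_k$ (Proposition~\ref{prop:rank}).

\item[$\diamond$] \textbf{An effective form of the general dimension criterion.}
To apply the general criterion of \citet{watanabe2024} to a new family, one must first find its exponential hull. We show that the hull of any convex family is determined by one of its members and by which entries stay proportional across the family (Theorem~\ref{thm:hull}). The criterion can then be evaluated in polynomial time for every system of rational linear equations (Proposition~\ref{prop:general}).
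\end{itemize}

\begin{table}[ht]
\centering
\caption{Table of notation}
\medskip
\begin{tabular}{l|l|l}
Symbol & Meaning & Definition\\ \hline
$(\cY,\cE)$, $(\cX,\cD)$ & connection graph and lumped graph & Sections~\ref{sec:notation}, \ref{sec:lump}\\
$\kappa$, $\cS_x$ & lumping map and its fibers & Section~\ref{sec:lump}\\
$\cF^+_\kappa$, $\cW_\kappa$ & lumpable positive and stochastic matrices & Section~\ref{sec:lump}\\
$\Lambda$ & uniform weights on each cell & Section~\ref{sec:lump}\\
$\stoch$ & Perron--Frobenius normalization & Section~\ref{sec:efam}\\
$\cT_\kappa$, $\cP_\kappa$ & tied functions and potentials & Section~\ref{sec:hull}\\
$\sigma$, $\cE_\sigma$ & skeleton and the edges above it & Definition~\ref{def:skeleton}\\
$\phi$, $\tau$ & destination and delay & Definition~\ref{def:destination}
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notation}\label{sec:notation}

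Throughout, $(\cY,\cE)$ is a finite strongly connected digraph with $\cE\neq\emptyset$. Loops are allowed. Walks are directed, and a vertex \emph{reaches} another if a walk, possibly of length zero, leads from the first to the second. A \emph{cycle} is a closed walk of positive length with no repeated vertex apart from its ends. In particular, a loop is a cycle.

We write $\cF=\R^{\cE}$ and view its elements as matrices that vanish outside $\cE$. The functions that are positive on $\cE$ form the set $\cF^+$, and the row-stochastic ones among them form $\cW$. The product $\odot$ and the maps $\exp$ and $\log$ act entrywise on $\cE$. For a function $f$ on the vertices of a digraph, $\nabla f$ is the function on edges given by
\[
\nabla f(y,y')\eqdef f(y')-f(y).
\]

\subsection{Lumpability}\label{sec:lump}

Fix a surjection $\kappa\colon\cY\to\cX$. We call the elements of $\cX$ \emph{lumps} and put $\cS_x=\kappa^{-1}(x)$. The \emph{lumped graph} $(\cX,\cD)$ has edge set $\cD=\set{(\kappa(y),\kappa(y'))\colon (y,y')\in\cE}$, and it is strongly connected. An element $b=(x,x')$ of $\cD$ is a \emph{block}, and the \emph{edges of $b$} are those in $\cE\cap(\cS_x\times\cS_{x'})$. For $y\in\cS_x$, the \emph{cell} of $y$ in $b$ is the set of edges of $b$ that leave $y$.

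A function $F\in\cF$ is \emph{lumpable} if, in each block, all cells have the same sum. For stochastic matrices this is the condition of \citet{kemeny1983}. We denote by $\cF^+_\kappa$ and $\cW_\kappa=\cW_\kappa(\cY,\cE)$ the sets of lumpable elements of $\cF^+$ and $\cW$. We always assume that $\cW_\kappa\neq\emptyset$, which is equivalent to \emph{no cell being empty}. Then \citep[Theorem~6.4]{wolfer2024}
\begin{equation}\label{eq:dimW}
\dim\cW_\kappa=\abs{\cE}-\sum_{(x,x')\in\cD}(\abs{\cS_x}-1)-\abs{\cX}.
\end{equation}

A cell is \emph{merging} if it has at least two edges. An edge that is alone in its cell is \emph{forced}. As in \citet{watanabe2024}, a block $(x,x')$ is \emph{merging} if one of its cells is merging, and it is \emph{multi-row} if $\abs{\cS_x}\geq2$. Finally, $\Lambda\in\cF^+_\kappa$ assigns to each edge the reciprocal of the size of its cell. Thus $\Lambda$ sums to one on every cell, and $\Lambda\geq1/\abs{\cY}$ on $\cE$.

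\subsection{Exponential families of stochastic matrices}\label{sec:efam}

Let $F\in\cF^+$ have Perron--Frobenius root $\rho$ and positive right eigenvector $v$. Its normalization $\stoch(F)\in\cW$ is
\[
\stoch(F)(y,y')\eqdef\frac{F(y,y')v(y')}{\rho\, v(y)}.
\]
Put $\cN\eqdef\set{\nabla f+c\colon f\in\R^\cY,\ c\in\R}$. Then $\stoch(F)=\stoch(F')$ if and only if $\log F-\log F'\in\cN$, and $\stoch\circ\exp$ induces a diffeomorphism from $\cF/\cN$ onto $\cW$ \citep{nagaoka2005}. An \emph{e-family} is the image of an affine subspace under this diffeomorphism. The \emph{exponential hull} $\ehull(\cV)$ of a non-empty set $\cV\subset\cW$ is the smallest e-family that contains it.

Normalization preserves lumpability \citep[Proposition~3.1]{watanabe2024}, so that
\begin{equation}\label{eq:cone}
\stoch(\cF^+_\kappa)=\cW_\kappa.
\end{equation}

\subsection{The dimension criterion}

The result that we strengthen is the following.

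\begin{theorem}[{\citealp[Theorems~4.2 and~4.3]{watanabe2024}}]\label{thm:WW}
Let $\cV$ be a non-empty intersection of $\cW$ with an affine subspace of $\cF$, for instance $\cV=\cW_\kappa$. Then $\cV$ is an e-family if and only if $\dim\cV=\dim\ehull(\cV)$.
\end{theorem}

\paragraph{Problem statement---}
We look for a description of the pairs $(\cE,\kappa)$ for which $\cW_\kappa$ is an e-family that refers only to walks in the graph, and that can be verified in time proportional to the size of the graph.

\paragraph{Approach---}
Suppose that $\cW_\kappa$ is an e-family, and give one merging cell a very large weight. The behavior of the Perron--Frobenius eigenvector singles out a cycle of the lumped graph. A dimension count shows that this cycle, together with trees leading to it, already imposes all the constraints that the family can have. The other blocks must then add no constraint, and this is a combinatorial condition. Conversely, under that condition, an eigenvector computed on the cycle and the trees alone makes the whole matrix lumpable.

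\section{The exponential hull of a convex family}\label{sec:hull}

\begin{definition}[Ties and potentials]
Let $\cC\subset\cF^+$ be non-empty and convex. Two edges $e,e'$ are \emph{tied} if the ratio $F(e)/F(e')$ is the same for all $F\in\cC$. This is an equivalence relation. We let $\cT(\cC)\subset\cF$ be the space of functions that are constant on each of its classes, and we define the space of \emph{potentials}
\[
\cP(\cC)\eqdef\set{f\in\R^\cY\colon\nabla f\in\cT(\cC)}.
\]
\end{definition}

For distributions, convex e-families are known to correspond to partitions of the sample space \citep{matus2004,nagaoka2017,ohara2017}. The next proof takes from the last two references the idea of differentiating a logarithm to produce products, and then obtaining indicator functions by polynomial interpolation.

\begin{theorem}[Hull of a convex family]\label{thm:hull}
Let $\cC\subset\cF^+$ be convex and let $F_0\in\cC$. Then
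\[
\ehull(\stoch(\cC))=\set{\stoch(F_0\odot\exp G)\colon G\in\cT(\cC)},
\]
and this e-family has dimension $\dim\cT(\cC)-\dim\cP(\cC)$.
\end{theorem}

\begin{proof}
Let $\cA$ be the span of the constant function $1$ and of the functions $\log F-\log F_0$ for $F\in\cC$. Since $1\in\cN$, the hull is the image of $\log F_0+\cA$ under $\stoch\circ\exp$. The definition of ties gives $\cA\subset\cT(\cC)$, and we prove the reverse inclusion.

If $e$ and $e'$ are not tied, the equation $F(e)/F_0(e)=F(e')/F_0(e')$ defines a hyperplane that does not contain $\cC$. Finitely many such hyperplanes cannot cover $\cC$, because $\cC$ has non-empty interior in its affine hull. Hence there is $F_1\in\cC$ such that $H=F_1/F_0-1$, which is constant on each class, takes different values on different classes. By convexity, $\log(1+sH)\in\cA$ for $s\in[0,1]$. Successive right derivatives at $s=0$ show that all entrywise powers of $H$ lie in $\cA$. So $\cA$ contains every polynomial in $H$, and by interpolation it contains the indicator of every class. Thus $\cA=\cT(\cC)$.

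The dimension of the hull is $\dim\cT(\cC)-\dim(\cT(\cC)\cap\cN)$. As $\cT(\cC)$ contains the constants, the intersection is the image of $\cP(\cC)\times\R$ under $(f,c)\mapsto\nabla f+c$. If $\nabla f+c=0$, then summing along a cycle gives $c=0$, and $f$ is constant. The kernel therefore has dimension one, and the image has dimension $\dim\cP(\cC)$.
\end{proof}

We now specialize to the lumpable family. Let $\cT_\kappa$ be the space of functions that, in each block, take a common value on all forced edges, and let
\[
\cP_\kappa\eqdef\set{f\in\R^\cY\colon\nabla f\in\cT_\kappa}.
\]
For a block $b=(x,x')$ with $m(b)$ merging cells, put
\[
w(b)\eqdef\min\set{m(b),\ \abs{\cS_x}-1}.
\]
Note that $w(b)>0$ exactly when $b$ is a multi-row merging block. The first assertion below is equivalent to the description of the hull in \citet[Section~4.3]{watanabe2024}.

\begin{corollary}\label{cor:gap}
We have $\ehull(\cW_\kappa)=\set{\stoch(\exp G)\colon G\in\cT_\kappa}$, and
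\begin{equation}\label{eq:gap}
\dim\ehull(\cW_\kappa)-\dim\cW_\kappa=\abs{\cX}+\sum_{b\in\cD}w(b)-\dim\cP_\kappa.
\end{equation}
\end{corollary}

\begin{proof}
In view of \eqref{eq:cone}, we apply Theorem~\ref{thm:hull} with $\cC=\cF^+_\kappa$ and $F_0=\Lambda$. Forced edges of the same block carry equal values, so they are tied. Edges of different blocks are not tied, since each block can be rescaled separately. An edge $e$ of a merging cell is tied to no other edge: moving a little mass to $e$ within its cell preserves lumpability, increases $F(e)$, and increases no other entry. Hence $\cT(\cC)=\cT_\kappa$. The function $\log\Lambda$ vanishes on forced edges, so it lies in $\cT_\kappa$, and the first assertion follows.

A block $b=(x,x')$ has $\abs{\cS_x}-m(b)$ forced edges. Equating their values imposes $\max\set{\abs{\cS_x}-m(b)-1,0}=\abs{\cS_x}-1-w(b)$ independent conditions. By \eqref{eq:dimW},
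\[
\dim\cT_\kappa=\dim\cW_\kappa+\abs{\cX}+\sum_{b\in\cD}w(b),
\]
which gives \eqref{eq:gap}.
\end{proof}

\section{Characterization of lumpable e-families}\label{sec:main}

\subsection{Skeletons}

\begin{definition}[Skeleton]\label{def:skeleton}
A \emph{skeleton} is a map $\sigma\colon\cX\to\cX$ such that $(x,\sigma(x))\in\cD$ for every $x$, and such that these \emph{skeleton blocks} contain exactly one cycle, called the \emph{cycle of $\sigma$}. We write $\cE_\sigma\subset\cE$ for the set of edges of the skeleton blocks. A \emph{side block} is a multi-row block that is not a skeleton block.
\end{definition}

The edges of $\cE_\sigma$ that leave a given state form one cell. Every state therefore has a successor in $(\cY,\cE_\sigma)$. Moreover, every infinite walk in $(\cY,\cE_\sigma)$ visits $\cS_x$ for each $x$ on the cycle of $\sigma$.

\begin{definition}[Destination and delay]\label{def:destination}
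A \emph{fork} of $\sigma$ is a state with at least two successors in $(\cY,\cE_\sigma)$. The skeleton is \emph{terminating} if every state reaches a fork in $(\cY,\cE_\sigma)$. In that case, the walk from a state $y$ is uniquely determined up to its first fork. This fork is the \emph{destination} $\phi(y)$, and the number of steps needed to get there is the \emph{delay} $\tau(y)$. For a fork $y$, we have $\phi(y)=y$ and $\tau(y)=0$.
\end{definition}

\begin{definition}[Admissible skeleton]\label{def:admissible}
A skeleton is \emph{admissible} if it is terminating and every side block $b$ satisfies the following conditions.
\begin{enumerate}
\item[(A1)] The block $b$ is not merging.
\item[(A2)] The difference $\tau(y')-\tau(y)$ is the same for all edges $(y,y')$ of $b$.
\item[(A3)] Either $\phi(y')=\phi(y)$ for all edges $(y,y')$ of $b$, or the pair $(\phi(y),\phi(y'))$ is the same for all edges $(y,y')$ of $b$.
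\end{enumerate}
\end{definition}

Let $\cP_\sigma\supset\cP_\kappa$ be the space of $f\in\R^\cY$ such that, in each \emph{skeleton} block, $\nabla f$ takes a common value on all forced edges. The next lemma shows that (A2) and (A3) hold exactly when the other blocks put no further constraint on $f$.

\begin{lemma}\label{lem:potentials}
Let $\sigma$ be a terminating skeleton.
\begin{enumerate}
\item[(i)] The space $\cP_\sigma$ consists of the functions $u\circ\kappa+c\,\tau+g\circ\phi$, where $u\in\R^\cX$, $c\in\R$, and $g$ is a real function on the forks.
\item[(ii)] If all side blocks satisfy \textup{(A1)}, then $\sigma$ is admissible if and only if $\cP_\sigma=\cP_\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The forced edges in $\cE_\sigma$ are those that leave a non-fork. Along such an edge, $\phi$ is unchanged and $\tau$ decreases by one. The listed functions therefore belong to $\cP_\sigma$.

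Conversely, let $f\in\cP_\sigma$. Let $a(x)$ be the value of $\nabla f$ on the forced edges of $(x,\sigma(x))$, with $a(x)=0$ if there are none, and let $\bar a$ be the average of $a$ over the cycle of $\sigma$. There is $u\in\R^\cX$ with
\[
u(\sigma(x))-u(x)=a(x)-\bar a\qquad\text{for all }x\in\cX.
\]
Indeed, these equations can be solved on the cycle because their right-hand sides sum to zero there, and they then determine $u$ on the trees leading to the cycle. The function $h=f-u\circ\kappa+\bar a\,\tau$ is unchanged along the forced edges in $\cE_\sigma$. Hence $h=h\circ\phi$, and $f$ has the stated form.

(ii) A block that is not multi-row has at most one forced edge, so it imposes no condition on potentials. By (A1), all edges of a side block are forced. Thus $\cP_\sigma=\cP_\kappa$ if and only if $\nabla f$ is constant on the edges of each side block, for every $f\in\cP_\sigma$. This always holds for $f=u\circ\kappa$. For $f=\tau$ it is condition (A2). It holds for all $f=g\circ\phi$ if and only if the difference of unit vectors $\mathbf 1_{\phi(y')}-\mathbf 1_{\phi(y)}$ is the same for all edges $(y,y')$ of the block. Such a difference either is zero or determines the pair $(\phi(y),\phi(y'))$, so this is condition (A3).
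\end{proof}

\subsection{Sufficiency}

The graph $(\cY,\cE_\sigma)$ need not be strongly connected, and a reducible non-negative matrix need not have a positive eigenvector. The following lemma removes this difficulty for admissible skeletons.

\begin{lemma}\label{lem:onecomponent}
Let $\sigma$ be admissible, and let $z$ lie on a cycle of $(\cY,\cE_\sigma)$. Then every state reaches $z$ in $(\cY,\cE_\sigma)$.
\end{lemma}

\begin{proof}
Let $\cZ$ be the set of states that reach $z$ in $(\cY,\cE_\sigma)$, and suppose that $\cZ\neq\cY$. In this graph, every state of $\cZ$ has a successor in $\cZ$, while all successors of a state outside $\cZ$ are outside $\cZ$. A non-fork thus belongs to $\cZ$ exactly when its unique successor does, and so
\begin{equation}\label{eq:saturated}
y\in\cZ\iff\phi(y)\in\cZ.
\end{equation}
Call a lump $x$ \emph{mixed} if $\cS_x$ meets both $\cZ$ and its complement. Each of these two sets contains an infinite walk of $(\cY,\cE_\sigma)$, so the lumps on the cycle of $\sigma$ are mixed.

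Let $x$ be mixed and $(x,x')\in\cD$. We claim that $x'$ is mixed, and that no edge of $(x,x')$ leads from $\cY\setminus\cZ$ to $\cZ$. If $x'=\sigma(x)$, both statements follow from the above properties of successors. Otherwise $(x,x')$ is a side block, since $\abs{\cS_x}\geq2$. By \eqref{eq:saturated}, $\phi$ is not constant on $\cS_x$. As no cell is empty, the second alternative in (A3) fails. All edges of the block therefore preserve $\phi$, and hence preserve membership in $\cZ$. This proves the claim.

Since $(\cX,\cD)$ is strongly connected, the claim shows that every lump is mixed, and then that no edge of $\cE$ leads from $\cY\setminus\cZ$ to $\cZ$. This contradicts the strong connectivity of $(\cY,\cE)$.
\end{proof}

\begin{proposition}\label{prop:sufficient}
If an admissible skeleton exists, then $\cW_\kappa$ is an e-family.
\end{proposition}

\begin{proof}
Let $\sigma$ be admissible and let $F=\exp G$ with $G\in\cT_\kappa$. By Corollary~\ref{cor:gap}, it suffices to prove that $\stoch(F)\in\cW_\kappa$.

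Let $\cY_0\neq\emptyset$ be the set of states that lie on a cycle of $(\cY,\cE_\sigma)$. By Lemma~\ref{lem:onecomponent}, no edge of $\cE_\sigma$ leaves $\cY_0$, and $\cY_0$ is strongly connected in $(\cY,\cE_\sigma)$. The Perron--Frobenius theorem provides $r>0$ and a positive function $v$ on $\cY_0$ such that
\begin{equation}\label{eq:skeleton-eigen}
\sum_{y'\colon(y,y')\in\cE_\sigma}F(y,y')\,v(y')=r\,v(y)
\end{equation}
for $y\in\cY_0$. The remaining states induce an acyclic subgraph of $(\cY,\cE_\sigma)$. We define $v$ on them by \eqref{eq:skeleton-eigen}, treating each state after its successors. Then $v$ is positive, and \eqref{eq:skeleton-eigen} holds on all of $\cY$.

On a forced edge $(y,y')\in\cE_\sigma$, equation \eqref{eq:skeleton-eigen} reads $v(y')/v(y)=r/F(y,y')$. Since $G\in\cT_\kappa$, this ratio depends only on the block. Thus $\log v\in\cP_\sigma$, and Lemma~\ref{lem:potentials} gives $\log v\in\cP_\kappa$.

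Now put $\widetilde F(y,y')=F(y,y')v(y')/v(y)$. In a skeleton block, $\widetilde F$ sums to $r$ on every cell. In a side block all edges are forced, so both $F(y,y')$ and $v(y')/v(y)$ are constant, and the cells again have equal sums. Every other block has a single cell. Hence $\widetilde F\in\cF^+_\kappa$, and $\stoch(F)=\stoch(\widetilde F)\in\cW_\kappa$ by \eqref{eq:cone}.
\end{proof}

\subsection{Necessity}\label{sec:necessity}

In this subsection, $b_0=(x_0,x_0')$ is a multi-row merging block, and $y_0\in\cS_{x_0}$ is a state whose cell in $b_0$ is merging. We first define the skeleton that will be tested.

\begin{definition}[Probe skeleton]\label{def:probe}
A \emph{probe skeleton} at $y_0$ is any skeleton obtained as follows.
\begin{enumerate}
\item Take a shortest walk in $(\cY,\cE)$ from the set $\cS_{x_0}\setminus\set{y_0}$ to $y_0$. Its image under $\kappa$ is a closed walk that visits $x_0$ only at its two ends.
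\item While some lump other than $x_0$ occurs twice in this closed walk, delete the portion between two of its occurrences. What remains is a cycle $\gamma$ through $x_0$.
\item Choose a skeleton whose cycle is $\gamma$.
\end{enumerate}
\end{definition}

The last step is always possible: send each lump outside $\gamma$ one step along a shortest walk to $\gamma$.

For the rest of the subsection, \emph{we assume that $\cW_\kappa$ is an e-family}. For $t\geq1$, let $F_t$ be obtained from $\Lambda$ by multiplying its values on the cell of $y_0$ in $b_0$ by $t$. Let $\rho_t$ and $v_t$ be the Perron--Frobenius root and a positive right eigenvector of $F_t$. Since $\log F_t$ vanishes on forced edges, Corollary~\ref{cor:gap} gives
\[
\stoch(F_t)\in\ehull(\cW_\kappa)=\cW_\kappa.
\]
For a block $b=(x,x')$, write $F_t[b]$ for the $\cS_x\times\cS_{x'}$ submatrix of $F_t$. Lumpability of $\stoch(F_t)$ means that there are numbers $\lambda_t(b)>0$ such that
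\[
F_t[b]\,v_t|_{\cS_{x'}}=\lambda_t(b)\,v_t|_{\cS_x}.
\]
For a closed walk $\alpha=(b_1,\dots,b_k)$ at $x$ in the lumped graph, put $F_t[\alpha]=F_t[b_1]\cdots F_t[b_k]$ and $\lambda_t(\alpha)=\lambda_t(b_1)\cdots\lambda_t(b_k)$. Then
\begin{equation}\label{eq:walk}
F_t[\alpha]\,v_t|_{\cS_x}=\lambda_t(\alpha)\,v_t|_{\cS_x}.
\end{equation}
We will use the fact that a positive right eigenvector of a stochastic matrix has eigenvalue one, as one sees from its largest and smallest coordinates.

\begin{lemma}\label{lem:tilt}
The following statements hold.
\begin{enumerate}
\item[(i)] If a closed walk $\alpha$ does not use $b_0$, then $F_t[\alpha]$ is stochastic and $\lambda_t(\alpha)=1$.
\item[(ii)] For every $y\neq y_0$, we have $v_t(y_0)/v_t(y)\to\infty$ as $t\to\infty$.
\item[(iii)] If $\gamma$ is the cycle of a probe skeleton at $y_0$, then $\lambda_t(\gamma)\to\infty$ as $t\to\infty$.
\end{enumerate}
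\end{lemma}

\begin{proof}
(i) The matrix $F_t[b]$ is stochastic for every $b\neq b_0$. The claim follows from \eqref{eq:walk}.

(ii) Fix a closed walk at $y_0$, of length $k$ say, whose first edge lies in the cell of $y_0$ in $b_0$. Then $\rho_t^k\geq (F_t^k)(y_0,y_0)\geq t\abs{\cY}^{-k}$, so $\rho_t\to\infty$. For $y\neq y_0$, row $y$ of $F_t$ has sum at most $\abs{\cX}$, whence
\[
\rho_t\,v_t(y)\leq\abs{\cX}\max_{z\in\cY}v_t(z).
\]
Once $\rho_t>\abs{\cX}$, the maximum can only be attained at $y_0$. It follows that $v_t(y_0)/v_t(y)\geq\rho_t/\abs{\cX}$.

(iii) Let the walk in the first step of Definition~\ref{def:probe} start at $y_1$, have length $k$, and have image $\alpha$. Coordinate $y_1$ of \eqref{eq:walk} gives
\[
\lambda_t(\alpha)\,v_t(y_1)\geq F_t[\alpha](y_1,y_0)\,v_t(y_0)\geq\abs{\cY}^{-k}v_t(y_0).
\]
By (ii), $\lambda_t(\alpha)\to\infty$. The portions deleted in the second step are closed walks that avoid $x_0$, so they do not use $b_0$. By (i), $\lambda_t(\gamma)=\lambda_t(\alpha)$.
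\end{proof}

\begin{proposition}\label{prop:necessary}
Suppose that $\cW_\kappa$ is an e-family. If the cycle $\gamma$ of a skeleton $\sigma$ satisfies $\lambda_t(\gamma)\neq1$ for some $t\geq1$, then $\sigma$ is admissible.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tilt}(i), $\gamma$ uses $b_0$. In particular, $y_0$ is a fork of $\sigma$. We regard $\gamma$ as a closed walk at $x_0$.

\medskip\noindent\textit{Step 1: every state reaches $y_0$ in $(\cY,\cE_\sigma)$.}
Let $\cZ$ be the set of states that do not, and suppose that $\cZ\neq\emptyset$. A walk of $(\cY,\cE_\sigma)$ that starts in $\cZ$ stays in $\cZ$. Every infinite such walk visits $\cS_{x_0}$, so $\cZ_0=\cZ\cap\cS_{x_0}$ is non-empty. These walks never visit $y_0$, so $F_t$ agrees with $\Lambda$ on their edges. Consequently, the rows of $F_t[\gamma]$ indexed by $\cZ_0$ are probability vectors supported in $\cZ_0$. By \eqref{eq:walk}, $v_t|_{\cZ_0}$ is a positive eigenvector of a stochastic matrix, with eigenvalue $\lambda_t(\gamma)\neq1$. This is impossible. Hence $\cZ=\emptyset$, and $\sigma$ is terminating.

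\medskip\noindent\textit{Step 2: an upper bound on $\dim\cP_\sigma$.}
Let $K$ be the stochastic matrix equal to $\Lambda$ on $\cE_\sigma$ and to zero elsewhere. Let $\cH\subset\R^\cY$ be the space of functions that are constant on the non-forks of each $\cS_x$. The set $\cS_x$ contains $m(x,\sigma(x))$ forks, so
\[
\dim\cH=\sum_{x\in\cX}\min\set{m(x,\sigma(x))+1,\abs{\cS_x}}=\abs{\cX}+\sum_{x\in\cX}w(x,\sigma(x)).
\]
If $y$ is a non-fork with successor $y'$, then $(Kf-f)(y)=\nabla f(y,y')$. Therefore $(f,c)\mapsto Kf-f-c$ maps $\cP_\sigma\times\R$ linearly into $\cH$.

Suppose that $Kf-f=c$. Evaluating at a maximizer and at a minimizer of $f$ gives $c=0$. Then all successors of a maximizer in $(\cY,\cE_\sigma)$ are maximizers, and likewise for minimizers. By Step~1, $y_0$ is both a maximizer and a minimizer, so $f$ is constant. The kernel of the map thus has dimension one, and $\dim\cP_\sigma\leq\dim\cH$.

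\medskip\noindent\textit{Step 3: the bound is attained.}
Since $\cW_\kappa$ equals its hull, \eqref{eq:gap} and Step~2 give
\[
\abs{\cX}+\sum_{b\in\cD}w(b)=\dim\cP_\kappa\leq\dim\cP_\sigma\leq\abs{\cX}+\sum_{x\in\cX}w(x,\sigma(x)).
\]
As $w\geq0$, equality holds throughout. So $w$ vanishes outside the skeleton blocks, which is (A1), and $\cP_\kappa=\cP_\sigma$. By Lemma~\ref{lem:potentials}(ii), $\sigma$ is admissible.
\end{proof}

\subsection{The skeleton criterion}

\begin{theorem}[Skeleton criterion]\label{thm:main}
Let $(\cY,\cE)$ be strongly connected, and let $\kappa$ be a lumping map with $\cW_\kappa(\cY,\cE)\neq\emptyset$. If there is no multi-row merging block, then $\cW_\kappa(\cY,\cE)$ is an e-family. Otherwise, let $\sigma_0$ be any probe skeleton. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\cW_\kappa(\cY,\cE)$ is an e-family.
\item[(ii)] The skeleton $\sigma_0$ is admissible.
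\item[(iii)] Some skeleton is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Corollary~4.1 of \citet{watanabe2024}. It also follows from Corollary~\ref{cor:gap} and \eqref{eq:cone}, since in that case $\exp G$ is lumpable for all $G\in\cT_\kappa$. For the equivalence, (i) implies (ii) by Lemma~\ref{lem:tilt}(iii) and Proposition~\ref{prop:necessary}. Clearly (ii) implies (iii), and (iii) implies (i) by Proposition~\ref{prop:sufficient}.
\end{proof}

\begin{example}[Lazy cycles]
In the lazy-cycle criterion \citep[Proposition~4.1]{watanabe2024}, the blocks between distinct lumps form one cycle, and all other edges are loops. Take this cycle as the skeleton. Then $(\cY,\cE_\sigma)$ is strongly connected, so $\sigma$ is terminating as soon as there is a merging block. Side blocks consist of loops, and they trivially satisfy (A1)--(A3).
\end{example}

\begin{example}[The role of the delay]
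Let $\cS_p=\set{0,1,2}$ and $\cS_q=\set{3,4,5}$. Consider the two graphs below, where $+$ marks an edge.
\[
\left(\begin{array}{ccc|ccc}
0&+&+&+&0&0\\
+&0&0&0&+&0\\
+&0&0&0&0&+\\ \hline
+&0&0&+&0&0\\
0&+&0&0&0&+\\
0&0&+&0&+&0
\end{array}\right)
\qquad\qquad
\left(\begin{array}{ccc|ccc}
0&+&+&+&0&0\\
+&0&0&0&+&0\\
0&+&0&0&0&+\\ \hline
+&0&0&+&0&0\\
0&+&0&0&0&+\\
0&0&+&0&+&0
\end{array}\right)
\]
They differ only in the endpoint of one forced edge. Neither is a lazy cycle. Their only merging block is $(p,p)$, and it is not redundant in the sense of \citet{watanabe2024}: after its removal, no edge remains inside $\cS_p$ and no edge leaves $\set{0,3}$. The earlier combinatorial criteria therefore decide neither case.

By (A1), an admissible skeleton must contain $(p,p)$, so the only candidate is $\sigma(p)=\sigma(q)=p$. It is terminating and its only fork is $0$, so (A3) holds. The delays are $(0,1,1,1,2,2)$ on the left and $(0,1,2,1,2,3)$ on the right. In both graphs, the block $(p,q)$ adds one to the delay. The three edges of $(q,q)$ change the delay by $0,0,0$ on the left and by $0,1,-1$ on the right. The left family is thus exponential, and the right one is not.
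\end{example}

\begin{example}[The second alternative in (A3)]
Let $\cS_p=\set{0,1}$, $\cS_q=\set{2,3}$ and $\cS_r=\set{4}$, and consider
\[
\left(\begin{array}{cc|cc|c}
0&0&+&+&0\\
0&0&+&+&0\\ \hline
+&0&0&0&+\\
+&0&0&0&+\\ \hline
0&+&0&0&0
\end{array}\right).
\]
The skeleton with $\sigma(p)=q$ and $\sigma(q)=\sigma(r)=p$ has forks $0$ and $1$. Both edges of its only side block $(q,r)$ preserve the delay and have the destination pair $(0,1)$. The family is therefore exponential. For the only other skeleton, the side block $(q,p)$ has the destination pair $(1,0)$. Hence the second alternative in (A3) cannot be dropped.
\end{example}

\section{Classification for lumped graphs without strong bridges}

A block $b$ is a \emph{strong bridge} if $(\cX,\cD\setminus\set{b})$ is not strongly connected. By Theorem~\ref{thm:main}, the multi-row merging blocks of an e-family all lie in one skeleton, so at most one of them leaves each lump. We now show that all but at most one of them are strong bridges.

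We will use two standard facts. First, if a function on the edges of a strongly connected digraph sums to zero along every cycle, then it has the form $\nabla u$. Second, a strongly connected digraph has a spanning tree directed toward any given vertex. Adding a block $(x_0,x_0')$ to such a tree of $(\cX,\cD)$ with root $x_0$ gives a skeleton whose cycle uses that block.

\begin{proposition}\label{prop:bridges}
Let $\cW_\kappa$ be an e-family, and let $b_0$ be a multi-row merging block that is not a strong bridge. Then every skeleton whose cycle uses $b_0$ is admissible, and every other multi-row merging block is a strong bridge.
\end{proposition}

\begin{proof}
We keep the notation of Section~\ref{sec:necessity}. By Lemma~\ref{lem:tilt}(i), $\log\lambda_t$ has the form $\nabla u_t$ on $\cD\setminus\set{b_0}$. So $\lambda_t(\gamma)$ is the same for all cycles $\gamma$ that use $b_0$. By Lemma~\ref{lem:tilt}(i) and~(iii), the cycle of a probe skeleton at $y_0$ is one of these, and the common value exceeds one for large $t$. The first claim now follows from Proposition~\ref{prop:necessary}.

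Let $b_1\neq b_0$ be a block that is not a strong bridge. Take a spanning tree of $(\cX,\cD\setminus\set{b_1})$ directed toward $x_0$, and add $b_0$. The resulting skeleton is admissible and omits $b_1$. By (A1), $b_1$ is not a multi-row merging block.
\end{proof}

The next theorem applies, for instance, whenever $\cD=\cX^2$ and $\abs{\cX}\geq3$.

\begin{theorem}[Classification without strong bridges]\label{thm:bridgeless}
Suppose that $(\cX,\cD)$ has no strong bridge. Let $b_0=(x_0,x_0')$ be a multi-row merging block, and let $\cM\subset\cS_{x_0}$ be the set of states whose cell in $b_0$ is merging. Then $\cW_\kappa$ is an e-family if and only if $b_0$ is the only merging block and the states can be given labels in $\cM\times\set{0,1,2,\dots}$ such that:
\begin{enumerate}
\item[(L1)] each $y\in\cM$ has label $(y,0)$;
\item[(L2)] each forced edge of $b_0$ leads from a label $(z,n)$ to the label $(z,n-1)$;
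\item[(L3)] each edge outside $b_0$ joins two states with the same label.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\sigma$ consist of $b_0$ and a spanning tree directed toward $x_0$. Let $d(x)$ be the distance from $x$ to $x_0$ in the tree, and let $L=d(x_0')+1$ be the length of the cycle of $\sigma$.

Suppose first that $b_0$ is the only merging block and that such labels exist. The set of forks is $\cM$. Follow $\cE_\sigma$ from a state $y$ with label $(z,n)$. By (L1)--(L3), the walk meets its first fork after exactly $n$ passages through $b_0$, and this fork is $z$. So $\sigma$ is terminating, $\phi(y)=z$, and $\tau(y)=d(\kappa(y))+Ln$. Conditions (A2) and (A3) follow from (L3), and $\cW_\kappa$ is an e-family by Theorem~\ref{thm:main}.

Conversely, let $\cW_\kappa$ be an e-family. By Proposition~\ref{prop:bridges}, $\sigma$ is admissible and $b_0$ is the only multi-row merging block. Suppose that some $\cS_x$ is a singleton. Take a closed walk $\alpha$ at $x_0$ that visits $x$ and does not use $b_0$. In the notation of Section~\ref{sec:necessity}, $F_t[\alpha]$ is stochastic with identical rows, so $v_t$ is constant on $\cS_{x_0}$ by \eqref{eq:walk}. This contradicts Lemma~\ref{lem:tilt}(ii). All blocks are therefore multi-row, and $b_0$ is the only merging block.

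The set of forks is again $\cM\subset\cS_{x_0}$. Hence $\tau=d\circ\kappa+Ln$ for a function $n$ with non-negative integer values. The labels $(\phi(y),n(y))$ satisfy (L1) and (L2), and they satisfy (L3) on the blocks of the tree.

To obtain (L3) on the other blocks, let $f$ be either $n$ or the indicator of $\phi^{-1}(z)$ for some $z\in\cM$. By Lemma~\ref{lem:potentials}, $f\in\cP_\kappa$, so $\nabla f$ has a constant value $c(b)$ on the edges of each block $b\neq b_0$. Since no cell is empty, a cycle of $\cD\setminus\set{b_0}$ can be followed arbitrarily many times by a walk of $(\cY,\cE)$. As $f$ is bounded, $c$ sums to zero along this cycle. Thus $c=\nabla u$ on $\cD\setminus\set{b_0}$. But $c$ vanishes on a spanning tree, so $u$ is constant and $c=0$. This proves (L3).
\end{proof}

\section{Algorithmics}

We assume that $(\cY,\cE)$ is given by adjacency lists and $\kappa$ by an array. Memory accesses and operations on integers of $\bigO(\log\abs{\cY})$ bits have unit cost. By strong connectivity, $\abs{\cX}\leq\abs{\cY}\leq\abs{\cE}$, so the input has size $\Theta(\abs{\cE})$.

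\begin{theorem}[Complexity of the skeleton criterion]\label{thm:linear}
There is a deterministic algorithm that decides in time $\bigO(\abs{\cE})$ whether $\cW_\kappa(\cY,\cE)$ is non-empty and, if so, whether it is an e-family.
\end{theorem}

\begin{proof}
The algorithm has four steps.
\begin{enumerate}
\item Radix sort the edges $(y,y')$ by the key $(\kappa(y),\kappa(y'),y)$. This lists the blocks and their non-empty cells, and yields the lumped graph. The family is non-empty if and only if each block $(x,x')$ has $\abs{\cS_x}$ non-empty cells; if not, stop. If there is no multi-row merging block, accept. Otherwise choose $b_0$ and $y_0$ as in Section~\ref{sec:necessity}.

\item Find the walk of Definition~\ref{def:probe} by a backward breadth-first search from $y_0$. Its image $\xi_0,\dots,\xi_k$ has $\xi_0=\xi_k=x_0$ and $k<\abs{\cY}$. Record the last position at which each lump occurs in it. Set $\sigma(x_0)=\xi_1$ and $i=1$. While $i<k$, let $j$ be the last position of $\xi_i$, set $\sigma(\xi_i)=\xi_{j+1}$, and replace $i$ by $j+1$. This constructs the cycle $\gamma$. Complete $\sigma$ by a backward breadth-first search from $\gamma$ in the lumped graph.

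\item Mark the forks, and search backward from them along the forced edges in $\cE_\sigma$. When $y$ is found from its successor $y'$, set $\phi(y)=\phi(y')$ and $\tau(y)=\tau(y')+1$. If some state is never found, then $\sigma$ is not terminating, and we reject.

\item Scan the edges of each side block to check (A1)--(A3). Accept if and only if all checks succeed.
\end{enumerate}
Each step takes time $\bigO(\abs{\cE})$. Correctness follows from Theorem~\ref{thm:main}.
\end{proof}

This algorithm determines whether the difference of dimensions in \eqref{eq:gap} is zero without computing it. The next proposition shows that computing the difference is at least as hard as finding the rank of a sparse system of additive equations.

\begin{proposition}[The dimension of the hull encodes a rank]\label{prop:rank}
Consider $N$ equations of the form $z_i+z_j=z_k$ in real unknowns $z_1,\dots,z_n$. One can construct in time $\bigO(n+N)$ a non-empty lumpable family for which $\dim\ehull(\cW_\kappa)-\dim\cW_\kappa$ is the rank of this system.
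\end{proposition}

\begin{proof}
The fibers of $\kappa$ are $\set{0,1,\dots,n}$, $\set{h,h'}$, $\set{r}$, and two further sets $\set{p_\ell,q_\ell}$ and $\set{p'_\ell,q'_\ell}$ for each equation $\ell$. Draw edges from each of $0,\dots,n$ to both $h$ and $h'$, from $h$ and $h'$ to $r$, and from $r$ to every state. If equation $\ell$ is $z_i+z_j=z_k$, add the edges
\[
p_\ell\to k,\quad q_\ell\to j,\quad p_\ell\to p'_\ell,\quad q_\ell\to q'_\ell,\quad p'_\ell\to i,\quad q'_\ell\to0.
\]
The graph is strongly connected and has no empty cell. Its only multi-row merging block leads from $\set{0,\dots,n}$ to $\set{h,h'}$, so $\sum_b w(b)=n$. A function $f$ belongs to $\cP_\kappa$ if and only if $f(h)=f(h')$ and, for each equation $\ell$,
\[
f(k)-f(j)=f(p_\ell)-f(q_\ell)=f(p'_\ell)-f(q'_\ell)=f(i)-f(0).
\]
Such a function is specified by one free constant on each fiber and by a solution $z_i=f(i)-f(0)$ of the system. If the system has rank $R$, then $\dim\cP_\kappa=\abs{\cX}+n-R$, and \eqref{eq:gap} gives the claim.
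\end{proof}

We conclude with families defined by arbitrary linear equations.

\begin{proposition}[Complexity of the general dimension criterion]\label{prop:general}
Let $\cV\neq\emptyset$ be the set of matrices in $\cW$ whose entries satisfy a given system of linear equations. Then $\cV$ is an e-family if and only if
\[
\dim\cV=\dim\cT(\cV)-\dim\cP(\cV).
\]
For equations with rational coefficients, this can be decided in polynomial time.
\end{proposition}

\begin{proof}
The set $\cV$ is convex and $\stoch(\cV)=\cV$, so the equivalence follows from Theorems~\ref{thm:WW} and~\ref{thm:hull}. The given equations, together with the conditions that rows sum to one, define an affine subspace of $\cF$ in which $\cV$ is open and non-empty. Gaussian elimination gives its dimension and a parametrization, in which each entry is a non-zero affine form of the parameters. Two edges are tied if and only if their forms are proportional. This determines $\cT(\cV)$, and a second elimination gives $\dim\cP(\cV)$.
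\end{proof}

\end{document}
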